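# The Constant Term in Quantum Coding over the Dephasing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of qubits that can be sent through $n$ uses of the qubit dephasing channel at fixed error is known up to a bounded remainder. The best known outer bound is the sphere-packing bound. We show that whether it can be improved depends on feedback. Our results hold for dephasing probabilities in $(0,\frac12)$, large $n$, and rates bounded away from $0$ and $1$.

With two-way classical post-processing, the sphere-packing bound is exactly the optimal fidelity for sending $k$ qubits, for all but $o(n)$ values of $k$. It also gives the logarithm of the optimal code dimension to within $O(n^{-1/3})$, which determines the constant term at fixed error. At fixed error this constant is already reached with free forward communication and one backward message whose length grows arbitrarily slowly. Without backward communication, every quantum code falls short of the bound by a positive constant.

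## I. Introduction

Finite block length information theory brackets the best code between an inner and an outer bound. The two rarely coincide, and it is then unclear whether to look for better codes or for a better converse.

For quantum communication, the basic test case is the qubit dephasing channel
$$\mathcal Z_\gamma:\rho\mapsto(1-\gamma)\rho+\gamma Z\rho Z .$$
Tomamichel, Berta and Renes [1] showed that its optimal rate at block length $n$ and fixed error $\varepsilon$ satisfies
$$n\hat R(n;\varepsilon)=n(1-h(\gamma))+\sqrt{n\,v(\gamma)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1). \tag{1}$$
Here $h$ is the binary entropy, $v(\gamma)=\gamma(1-\gamma)\log^2\frac{1-\gamma}{\gamma}$, and $\Phi$ is the standard normal distribution function.

Their outer bound is the sphere-packing bound of the binary symmetric channel [2], and it also holds for codes assisted by classical post-processing. Their inner bound comes from linear codes. For the erasure channel with post-processing they found the exact optimum. For dephasing, a bounded gap remained, as it does in the classical refinements of the normal approximation [3, 4].

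This paper settles whether the outer bound is tight. It is tight when the receiver can talk back, and for most numbers of logical qubits it then holds with equality. Without feedback it is not tight.

*Outline.* Section II states the results and compares them with earlier work. Section III fixes notation and collects standard tools. Section IV proves the outer bounds and Section V the inner bounds.

## II. Discussion of Results

We use the coding model of [1]. A code of dimension $M$, which may be any positive integer, transmits one half of a maximally entangled state $\phi$ of Schmidt rank $M$. Its fidelity $F$ is the overlap of the output with $\phi$. The boundary $\hat R(n;\varepsilon)$ is the largest value of $\frac1n\log M$ compatible with $F\ge1-\varepsilon$.

With *classical post-processing* (cpp), Alice keeps a quantum memory, and after the transmission she and Bob may use local operations and two-way classical communication. This defines $\hat R^{\rm cpp}$. We write $\hat R^{(\ell)}$ when forward communication is free and Bob may send a single message of at most $\ell$ bits. Thus
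$$\hat R\le\hat R^{(0)}\le\hat R^{(\ell)}\le\hat R^{\rm cpp}.$$

Throughout, $0<\gamma<\frac12$, $\kappa=(1-\gamma)/\gamma$ and $N=2^n$. The channel applies $Z^e$, for a pattern $e\in\mathbb F_2^n$, with probability $p(e)=\gamma^{|e|}(1-\gamma)^{n-|e|}$. Order the patterns by increasing weight, breaking ties in a fixed way. Let $P(L)$ be the probability of the first $L$ patterns, interpolated linearly for non-integer $L$, and define $L_\varepsilon$ by $P(L_\varepsilon)=1-\varepsilon$. The outer bound of [1] states that all cpp codes obey
$$F\le P(N/M),\qquad\text{and hence}\qquad n\hat R^{\rm cpp}(n;\varepsilon)\le D(n;\varepsilon):=n-\log L_\varepsilon . \tag{2}$$

We fix $R_0\in(0,\frac12)$ and consider rates in $[R_0,1-R_0]$.

### A. Codes with Classical Post-Processing

Call $k$ *exceptional* if some Hamming ball in $\mathbb F_2^n$ has volume between $(1-n^{-1/3})2^{n-k}$ and $(1+n^{-1/3})2^{n-k}$.

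**Result 1.** *Let $n$ be sufficiently large in terms of $R_0$. For every non-exceptional integer $k\in[R_0n,(1-R_0)n]$, the optimal fidelity of a cpp code for $k$ qubits is exactly*
$$P(2^{n-k}).$$
*One code attains it for all $\gamma$ simultaneously. Only $o(n)$ integers in this range are exceptional.*

This is a counterpart, for dephasing, of the exact erasure formula in [1]. Equality cannot hold for every pair $(n,k)$: Proposition 2 shows that no protocol with finitely many rounds attains it at $(90,78)$.

Restricting $M$ to powers of two costs up to one qubit, so Result 1 does not yet determine the constant in (1). The next result does.

**Result 2.** *Uniformly over all $\gamma$ and $\varepsilon$ with $R_0\le D(n;\varepsilon)/n\le1-R_0$,*
$$n\hat R^{\rm cpp}(n;\varepsilon)=D(n;\varepsilon)-O(n^{-1/3}). \tag{3}$$
*In particular, fix $\gamma$ and $\varepsilon\in(0,1)$, and put $z=\Phi^{-1}(\varepsilon)$. Then*
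$$\begin{aligned}n\hat R^{\rm cpp}(n;\varepsilon)={}&n(1-h(\gamma))+z\sqrt{n\,v(\gamma)}+\tfrac12\log n+\log\frac{1-2\gamma}{\Phi'(z)}\\&+\frac{1-2\gamma}{6}(1-z^2)\log\kappa+\log\frac{\kappa^{\theta_n}}{1+(\kappa-1)\theta_n}+o(1),\end{aligned} \tag{4}$$
*where $\theta_n$ is the fractional part of*
$$\tau_n=n\gamma-z\sqrt{n\gamma(1-\gamma)}+\tfrac12+\tfrac{1-2\gamma}{6}(z^2-1).$$

Expansions such as (4) are standard for the bound $D$ itself [3, 4]. What is new is that codes achieve it, including the oscillating term.

The closest earlier result is due to Ambainis and Gottesman [5, Thm. 2]. They showed that adaptive parity measurements correct any set of Pauli errors within two qubits of the Hamming bound. We use their idea of repeatedly bisecting the set of candidate errors. Their loss arises mostly in the last steps, when few candidates remain. We arrange that by then the candidates are affinely independent on every branch, so that they can be identified without waste.

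It is also known that the larger class of operations preserving positivity of the partial transpose (PPT) attains (2) exactly [6, 7].

### B. Codes with Little Feedback

**Result 3.** *Fix $\gamma$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all sufficiently large $\ell$,*
$$\limsup_{n\to\infty}\big(D(n;\varepsilon)-n\hat R^{(\ell)}(n;\varepsilon)\big)\le C\ell^{-1/6}.$$
*Consequently (4) also holds for $\hat R^{(\ell_n)}$ whenever $\ell_n\to\infty$.*

### C. Codes without Feedback

**Result 4.** *There is $c=c(\gamma,R_0)>0$ such that, for all sufficiently large $n$ and every $\varepsilon$ with $R_0\le D(n;\varepsilon)/n\le1-R_0$,*
$$n\hat R^{(0)}(n;\varepsilon)\le D(n;\varepsilon)-c .$$

Together with (1) and (3), this shows that at fixed error, feedback is worth $\Theta(1)$ qubits over the whole block. Result 4 covers degenerate and non-additive codes. It cannot follow from a converse that remains valid under PPT assistance, since PPT-assisted codes attain (2).

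The classical theorems that exclude perfect codes [8] concern codes that correct *every* pattern up to a given weight. Here we must also exclude codes that fail on a vanishing fraction of the patterns. Error exponents do not detect the loss either: at high rates, one-way protocols attain the optimal exponent for maximally correlated states [9, 10].

The constant $c$ produced by our proof is small, and we do not determine its optimal value.

## III. Notation and Tools

Logarithms are binary. We identify bit strings with sets of coordinates and write $\chi_e(x)=(-1)^{e\cdot x}$. Norms $\|f\|_q$ of functions on $\mathbb F_2^n$ refer to the uniform probability measure. The Hamming sphere and ball of radius $r$ are $S_r$ and $B_r$. An *initial segment* consists of the first $L$ patterns, for some $L$.

Fix $0<a_0<a_1<\frac12$ with $h(a_0)<R_0$ and $h(a_1)>1-R_0$. We have $|B_r|=O(|S_r|)$ for $r\le a_1n$. Uniformly for $a_0n\le r\le a_1n$,
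$$|B_r|=(1+o(1))\frac{n-r}{n-2r}\,|S_r|. \tag{5}$$

We use four standard facts.

*Hoeffding's inequality* [11], for sampling without replacement, gives for $r\le a_1n$ and every $w$
$$\big|\{e\in S_r:|e\cap w|\ge|w|/2\}\big|\le\varrho^{|w|}|S_r|,\qquad \varrho:=\exp\!\big(-2(\tfrac12-a_1)^2\big)<1. \tag{6}$$

*Hypercontractivity* [12] states that the operator $\chi_w\mapsto\varrho^{|w|}\chi_w$ is a contraction from $L^2$ to $L^{1+\varrho^{-2}}$.

*Hadamard matrices* of order $2(q+1)$ exist for every odd prime $q$ [13]. For large $x$ there is a prime in $[x-x^{0.525},x]$ [14]. Hence there is always a Hadamard order in $[x,x+O(x^{0.525})]$.

*Parity measurements* [15] work as follows. If Alice sends halves of $n$ Bell pairs, the parties share $\phi_e=N^{-1/2}\sum_x\chi_e(x)|x\rangle|x\rangle$ with probability $p(e)$. Local CNOT circuits apply any invertible linear map to $e$. Measuring both halves of a pair in the $X$ basis and comparing the outcomes reveals one coordinate. So each linearly independent parity $a\cdot e$ can be learned at the cost of one pair. Teleportation through $\phi_e$ applies $Z^e$ to the teleported state.

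## IV. Proofs: Outer Bounds

### A. Codes of Positive Packing Density

Without feedback, Alice can perform all her operations before the transmission. The fidelity is then an average over pure input states, each with its own decoder. It therefore suffices to consider one decoder $\mathcal D$ and one unit vector
$$\psi=(1\otimes V)\phi=N^{-1/2}\sum_xg(x)|a_x\rangle|x\rangle .$$
Here $V$ is an $N\times M$ matrix with $\operatorname{tr}V^\dagger V=M$, the $|a_x\rangle$ are unit vectors, $g\ge0$ and $\|g\|_2=1$.

Put $\psi_e=(1\otimes Z^e)\psi$ and $\Lambda=(\mathrm{id}\otimes\mathcal D^\dagger)(|\phi\rangle\langle\phi|)$. The fidelity conditioned on $e$ is $\pi(e)=\langle\psi_e|\Lambda|\psi_e\rangle$. We have $0\le\Lambda\le1$, and the partial trace of $\Lambda$ over the reference is $1/M$ times the identity. Hence the matrix $W_{xy}=\langle a_x,x|\Lambda|a_y,y\rangle$ satisfies
$$0\le W\le1,\qquad W_{xx}\le\frac1M,\qquad\pi(e)=\langle\chi_eg,W\chi_eg\rangle .$$
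Summing over $e$ gives the inequality behind (2):
$$\sum_e\pi(e)=\sum_xW_{xx}\,g(x)^2\le\frac NM. \tag{7}$$

By (7), a code that corrects nearly all of $S_r$ has $M|S_r|\lesssim N$. We show that it cannot even reach a constant fraction of this limit.

**Theorem 1.** *For every $\mu\in(0,1]$ there are $\eta_0>0$ and $n_0$, depending only on $\mu,a_0,a_1$, with the following property. If $n\ge n_0$, $a_0n\le r\le a_1n$ and $M|S_r|\ge\mu N$, then every input $\psi$ and every decoder satisfy*
$$\eta:=1-\frac1{|S_r|}\sum_{e\in S_r}\pi(e)\ge\eta_0 .$$

The idea is that a slightly larger sphere contains too many patterns to be corrected. Many confusable pairs of these patterns share a constant fraction of their coordinates. Deleting a few shared coordinates gives confusable pairs in $S_r$. This is a second-moment argument, whereas the fidelity controls only a trace norm. Steps 1–3 supply the higher moments needed to pass between the two.

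*Proof.* Implied constants depend only on $\mu,a_0,a_1$.

**Step 1: the input is close to one with bounded sixth moment.** We construct $\tilde g\ge0$ with
$$\|g-\tilde g\|_2=O(\sqrt\eta),\qquad\|\tilde g\|_6=O(1). \tag{8}$$

Let $\Delta_e=(1-W)(\chi_eg)$. Since $(1-W)^2\le1-W$, we have $\|\Delta_e\|_2^2\le1-\pi(e)$. Multiply the definition of $\Delta_e$ by $\chi_e$ and average over $S_r$. With $s=\mathbb E_{e\in S_r}\chi_e$, this gives
$$g(x)=\sum_yW_{xy}\,s(x+y)\,g(y)+\Delta(x),\qquad\|\Delta\|_2\le\sqrt\eta .$$
Define three symmetric matrices with nonnegative entries,
$$\mathsf W_{xy}=M|W_{xy}|^2,\qquad\mathsf K_{xy}=\frac{|S_r|}{N}s(x+y)^2,\qquad\mathsf A_{xy}=\sqrt{\mathsf W_{xy}\mathsf K_{xy}} .$$
The density assumption yields the pointwise inequality
$$g\le\mu^{-1/2}\mathsf Ag+|\Delta| . \tag{9}$$

The row sums of $\mathsf W$ are $M(W^2)_{xx}\le1$, so $\mathsf W$ is a contraction on every $L^q$. The matrix $\mathsf K$ is stochastic by Parseval's identity. Its eigenvalue on $\chi_w$ is $|S_r\cap(S_r+w)|/|S_r|$, which is at most $\varrho^{|w|}$ by (6). Hypercontractivity therefore gives $\|\mathsf Kf\|_{2b}\le\|f\|_2$, where $b=(1+\varrho^{-2})/2>1$.

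For $f\ge0$ and $q\ge2$, Jensen's inequality $(\mathsf Kf)^{q/2}\le\mathsf K(f^{q/2})$ extends this to $\|\mathsf Kf\|_{bq}\le\|f\|_q$. By Cauchy–Schwarz, $\mathsf Af\le\sqrt{(\mathsf Wf)(\mathsf Kf)}$ pointwise. Hölder's inequality now gives
$$\|\mathsf Af\|_{b'q}\le\|f\|_q,\qquad b'=\frac{2b}{1+b}>1 .$$

Choose a constant $j$ with $2(b')^j\ge6$. Iterating (9) gives
$$g\le\mu^{-j/2}\mathsf A^jg+\sum_{i<j}\mu^{-i/2}\mathsf A^i|\Delta| .$$
Thus $\tilde g=\min\{g,\mu^{-j/2}\mathsf A^jg\}$ satisfies (8).

**Step 2: the Gram matrix at radius $r$.** We use the normalized Schatten norms
$$\|X\|_{(q)}=\Big(\frac{\operatorname{tr}|X|^q}{M|S_r|}\Big)^{1/q}.$$
For an operator on $\mathbb C^M\otimes E$, let $\mathcal T(X)=X-\frac1M 1\otimes\operatorname{tr}_{\mathbb C^M}X$. The subtracted term is an average of unitary conjugates of $X$. So $\mathcal T$ increases these norms by at most a factor of two.

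Let $\Gamma_0=\sum_{e\in S_r}Z^eV\otimes\langle e|$, and let $U$ be a Stinespring isometry of the decoder. The vectors $c_e=(\langle\phi|\otimes1)(1\otimes U)\psi_e$ satisfy
$$\frac1M\big\|UZ^eV-1\otimes c_e\big\|_{\rm HS}^2=1-\pi(e).$$
Define $\tilde\psi_e$ and $\tilde c_e$ in the same way, with $\tilde g$ in place of $g$, and put $\tilde c=\sum_{e\in S_r}\tilde c_e\langle e|$. Since $\|c_e-\tilde c_e\|\le\|g-\tilde g\|_2$, we get
$$\|U\Gamma_0-1\otimes\tilde c\|_{(2)}=O(\sqrt\eta).$$
As $\|\Gamma_0\|_{(2)}=1$ and $\mathcal T(1\otimes\tilde c^\dagger\tilde c)=0$, it follows that
$$\|\mathcal T(\Gamma_0^\dagger\Gamma_0)\|_{(1)}=O(\sqrt\eta). \tag{10}$$

The operator $\tilde c^\dagger\tilde c$ is dominated by the Gram matrix of the vectors $\tilde\psi_e$. That Gram matrix is the compression of multiplication by $\tilde g^2$ to the span of $\{\chi_e:e\in S_r\}$. Jensen's trace inequality gives
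$$\operatorname{tr}(\tilde c^\dagger\tilde c)^3\le\sum_{e\in S_r}\langle\chi_e,\tilde g^6\chi_e\rangle=|S_r|\,\|\tilde g\|_6^6 .$$
Hence $\tilde\Gamma_0=U^\dagger(1\otimes\tilde c)$ satisfies
$$\|\Gamma_0-\tilde\Gamma_0\|_{(2)}=O(\sqrt\eta),\qquad\|\tilde\Gamma_0\|_{(6)}=O(1). \tag{11}$$

**Step 3: the Gram matrix at radius $r+t$.** Sphere volumes grow geometrically in our range of radii. So we can fix a constant $t\ge1$ such that, for large $n$,
$$\binom{n-1}{r+t-1}\ge\frac4\mu|S_r|\ge\frac{4N}M. \tag{12}$$

Let $\Gamma=\sum_{e\in S_{r+t}}Z^eV\otimes\langle e|$. For a set $w$ of coordinates, let $\Pi_w$ project onto the patterns in $S_{r+t}$ that contain $w$. If $|w|=t$, then
$$\Gamma\Pi_w=Z^w\Gamma_0J_w,\qquad J_w=1\otimes\sum_{e\in S_{r+t},\,e\supseteq w}|e+w\rangle\langle e|, \tag{13}$$
and $J_w$ is a contraction. The average of $\Pi_w$ over all $t$-sets is $\vartheta$ times the identity, where $\vartheta=\binom{r+t}{t}/\binom nt\ge a_0^t$. Therefore
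$$\Gamma=\vartheta^{-1}\,\mathbb E_w\,Z^w\Gamma_0J_w .$$

Define $\tilde\Gamma$ by the same formula with $\tilde\Gamma_0$ in place of $\Gamma_0$. By the triangle inequality, (11) also holds for $\Gamma$ and $\tilde\Gamma$, and $\|\Gamma\|_{(2)}=O(1)$. For $T=\mathcal T(\Gamma^\dagger\Gamma)$ and $\tilde T=\mathcal T(\tilde\Gamma^\dagger\tilde\Gamma)$, Hölder's inequality then gives
$$\|T-\tilde T\|_{(1)}=O(\sqrt\eta),\qquad\|\tilde T\|_{(3)}=O(1). \tag{14}$$
These operators act on a space of dimension $O(M|S_r|)$. On that space $\|X\|_{(1)}=O(\|X\|_{(2)})$ and $\|X\|_{(2)}=O(\|X\|_{(3)})$.

**Step 4: moments of the overlap.** Let $\tilde T_{ef}$ be the $M\times M$ blocks of $\tilde T$, and set
$$\nu_j=\frac1{M|S_r|}\sum_{e,f}\Big(\frac{|e\cap f|}n\Big)^j\|\tilde T_{ef}\|_{\rm HS}^2=\mathbb E\,\|\Pi_w\tilde T\Pi_w\|_{(2)}^2 .$$
In the last expression, $w$ is the set formed by $j$ independent uniform coordinates. By (14), $\nu_0=O(1)$.

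If $|w|=t$, then (10), (13) and (14) give $\|\Pi_w\tilde T\Pi_w\|_{(1)}=O(\sqrt\eta)$. We also have $\|X\|_{(2)}^2\le\|X\|_{(1)}^{1/2}\|X\|_{(3)}^{3/2}$. Among $t$ random coordinates, a repetition occurs with probability $O(1/n)$. Hence $\nu_t=O(\eta^{1/4}+1/n)$, and Hölder's inequality gives
$$\nu_1\le\nu_0^{1-1/t}\nu_t^{1/t}=O\big((\eta^{1/4}+1/n)^{1/t}\big). \tag{15}$$

For a lower bound on $\nu_1$, fix a coordinate $i$ and let $A=\{e\in S_{r+t}:i\in e\}$. By (12), $|A|\ge4N/M$. Suppose the error is uniform on $A$. Then the joint state of the reference and the environment is the transpose of
$$\omega=\frac{\Pi_{\{i\}}\Gamma^\dagger\Gamma\,\Pi_{\{i\}}}{M|A|}.$$

If $\mathcal T(\omega)$ had trace norm below $1$, this state would have fidelity above $\frac14$ with a product state whose reference is maximally mixed. Uhlmann's theorem would then give a decoder with average fidelity above $\frac14$ on $A$. This contradicts (7), which holds for every decoder.

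Thus $\|\Pi_{\{i\}}T\Pi_{\{i\}}\|_{(1)}\ge|A|/|S_r|\ge1$ for every $i$. By (14),
$$1\le O(\sqrt{\nu_1})+O(\sqrt\eta).$$
Together with (15), this bounds $\eta$ from below once $n$ is large. ∎

### B. Proof of Result 4

Write $L=L_\varepsilon$. Let $r$ be the weight of the pattern in position $\lceil L\rceil$, and let $p_*$ be its probability. For large $n$, both $r-1$ and $r$ lie in $[a_0n,a_1n]$. Moreover $|S_{r-1}|\ge c'L$ for a constant $c'=c'(R_0)\in(0,1]$.

Let $u(e)$ equal $1$ on the first $\lfloor L\rfloor$ patterns, $L-\lfloor L\rfloor$ on the next one, and $0$ on the rest. Then $\sum_eu(e)=L$ and $\sum_ep(e)u(e)=1-\varepsilon$. If $F\ge1-\varepsilon$, then (7) gives
$$\sum_e\Big(\frac{p(e)}{p_*}-1\Big)\big(u(e)-\pi(e)\big)\le\frac NM-L .$$
Every term on the left is nonnegative.

If $N/M\ge2L$, we are done. Otherwise Theorem 1 applies at radius $r-1$ with $\mu=c'/2$. Keeping only the terms of weight $r-1$ gives
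$$N/M\ge L\big(1+(\kappa-1)c'\eta_0\big).$$
Taking logarithms proves the result. ∎

### C. An Exceptional Block Length

For $n=90$ we have $|B_2|=2^{12}$, yet Lloyd's theorem shows that there is no perfect code with these parameters [8]. A related obstruction applies to two-way quantum protocols.

**Proposition 2.** *For $n=90$ and $M=2^{78}$, no cpp code with finitely many rounds and outcomes has $F=P(N/M)$.*

*Proof.* By teleportation, such a code gives a protocol that acts on $\phi_e$ and has the same fidelity [15]. Refine it so that every leaf has a single product Kraus operator $V^T\otimes Y$, where $V$ is $N\times M$ and $Y$ is $M\times N$.

Every node has a product effect $\alpha^T\otimes\beta$, which is the sum of the effects of the leaves below it. At a leaf, $\alpha=VV^\dagger$ and $\beta=Y^\dagger Y$. The conditional fidelity is $\pi(e)=\sum_{\rm leaves}|\operatorname{tr}YZ^eV|^2/(NM)$. By Cauchy–Schwarz,
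$$\sum_e\pi(e)=\frac1M\sum_{\rm leaves}\sum_x|(VY)_{xx}|^2\le\frac1M\sum_{\rm leaves}\sum_x\alpha_{xx}\beta_{xx}=\frac NM .$$

Suppose $F=P(N/M)$. Then $\pi$ is the indicator of $B_2$, and the inequality above is an equality. At every leaf, therefore:

- $YZ^eV=c(e)1$ for $e\in B_2$, with scalars $c(e)$;
- $\operatorname{tr}YZ^eV=0$ for $e\notin B_2$;
- the vectors $Y|x\rangle$ and $V^\dagger|x\rangle$ are linearly dependent for every $x$.

These three facts give, in turn,
$$Y\sum_{e\in B_2}Z^e\alpha Z^e=V^\dagger\sum_{e\in B_2}c(e)Z^e=\frac NMV^\dagger\operatorname{diag}(VY)=\frac NMY\operatorname{diag}(\alpha).$$
Let $\Theta(\alpha)$ be the off-diagonal part of $\sum_{e\in B_2}Z^e\alpha Z^e$. We have shown that $\beta\,\Theta(\alpha)=0$, and symmetrically $\alpha\,\Theta(\beta)=0$. Both relations are linear in the effect, so they hold at every node.

The map $\Theta$ multiplies the off-diagonal entry $(x,y)$ by $4096-2d(91-d)$, where $d=|x+y|$. This factor never vanishes, because $91^2-4\cdot2048=89$ is not a square.

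Call $x$ *live* at a node if $\alpha_{xx}\beta_{xx}\ne0$. We claim that for live $x$, row $x$ of both $\alpha$ and $\beta$ vanishes off the diagonal. This holds at the root. When Alice acts, $\beta$ is unchanged and no new $x$ becomes live. Row $x$ of $\beta\,\Theta(\alpha)=0$ then gives the claim for the new $\alpha$. Bob's moves are symmetric.

At a leaf, the terms of $YZ^eV=\sum_{x\text{ live}}\chi_e(x)Y|x\rangle\langle x|V$ are consequently linearly independent. Some leaf has $c(0)\ne0$, and hence at least two live strings. If they differ in coordinate $i$, then $YZ_iV$ is not proportional to $YV$, a contradiction. ∎

## V. Proofs: Inner Bounds

Throughout this section $\mathcal S$ is an initial segment with $2^{R_0n-1}\le|\mathcal S|\le2^{(1-R_0)n+2}$, and $n$ is large.

### A. Affine Dependencies among Likely Errors

We first show that few sequences in $\mathcal S$ contain further points of $\mathcal S$ in their affine span. Estimates of this kind underlie the list-decoding theorem of Guruswami, Håstad and Kopparty [16].

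Fix $\delta\in(0,\frac12)$ with $h(\delta)\le R_0/4$. Call a nonzero vector *light* if its weight is below $\delta n$. There are at most $2^{R_0n/4}$ light vectors.

If $e$ and $e+w$ both lie in $\mathcal S$, then one of them meets $w$ in at least $|w|/2$ coordinates. The smallest ball $B_r$ containing $\mathcal S$ has at most $(n+1)|\mathcal S|$ points. So (6) gives $|\mathcal S\cap(\mathcal S+w)|\le2(n+1)\varrho^{|w|}|\mathcal S|$. Hence there is $c_1=c_1(R_0)>0$ such that
$$|\mathcal S\cap(\mathcal S+w)|\le2^{-c_1n}|\mathcal S|\qquad\text{whenever }|w|\ge\delta n .$$

Let $e_0,\dots,e_d$ be affinely independent points of $\mathcal S$. Their *direction space* is the span of their pairwise sums. Call the sequence *admissible* if this space contains no light vector. Call an index $i\ge1$ *redundant* if $e_i+w\in\mathcal S$ for some nonzero $w$ in the direction space of $e_0,\dots,e_{i-1}$.

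Fix $e_0$. To count the admissible sequences with at least $u$ redundant indices, choose $u$ such indices and then choose the points one at a time. This bounds their number by
$$2^d\,\big(2^{d-c_1n}\big)^u\,|\mathcal S|^d. \tag{16}$$

We will use the following observation several times.

$(\ast)$ Suppose $f\in\mathcal S$ lies in the affine span of the sequence but is not one of its members. Then the least $i$ with $f\in\operatorname{aff}(e_0,\dots,e_i)$ is redundant.

### B. A Balanced Tree with Independent Leaves

A *parity tree* queries parities of $e$ adaptively. We identify each node with the affine subspace $\mathcal A$ of patterns that reach it.

**Lemma 3.** *For every $\mathcal I\subseteq\mathcal S$ there is a parity tree of some depth $m$, with $\lambda:=2^{-m}|\mathcal S|=\Theta(n^{3/4})$, such that at every leaf $\mathcal A$:*

1. *the set $\mathcal S\cap\mathcal A$ is affinely independent;*
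2. *the sizes $|\mathcal S\cap\mathcal A|$ and $|\mathcal I\cap\mathcal A|$ are within $20\sqrt\lambda$ of $\lambda$ and $2^{-m}|\mathcal I|$, respectively.*

*The parities along each path are linearly independent. The implied constants depend only on $R_0$.*

*Proof.* Call a parity $a$ *balanced* at $\mathcal A$ if
$$\Big|\sum_{e\in X}(-1)^{a\cdot e}\Big|\le4\sqrt{|X|}\qquad\text{for }X=\mathcal S\cap\mathcal A\text{ and for }X=\mathcal I\cap\mathcal A .$$
For uniform $a$, the sum has mean square $|X|$. So at least $\frac78$ of all parities are balanced.

We use only balanced parities. Put $\lambda_i=2^{-i}|\mathcal S|$. Suppose that $\lambda_i\ge400$ and that at depth $i$ both sizes deviate from their nominal values by at most $20\sqrt{\lambda_i}$. At the next depth they then deviate by at most
$$10\sqrt{\lambda_i}+2\sqrt{2\lambda_i}\le20\sqrt{\lambda_{i+1}} .$$
This proves property 2. All nodes are therefore nonempty, so the parities along a path are independent. We obtain property 1 in two stages.

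**First stage.** Call a balanced parity *good* if it is orthogonal to at most $\frac34$ of the light vectors in the direction space of $\mathcal A$. By Markov's inequality, the good parities form a fraction at least $\frac13-\frac18>\frac15$ of all parities.

At each node, independently, choose a uniformly random good parity. Stop at the depth $m_1$ where $\frac12n^{3/4}<\lambda_{m_1}\le n^{3/4}$. Since $(\frac34)^{m_1}2^{R_0n/4}<1$, every affinely independent sequence of points of $\mathcal S$ inside a leaf is admissible. Each leaf contains at most $2n^{3/4}$ points of $\mathcal S$.

A uniform parity is constant on $d+1$ affinely independent points with probability $2^{-d}$. So these points reach a common leaf with probability at most $(5\cdot2^{-d})^{m_1}$. By (16), the expected number of sequences inside a leaf with at least $u$ redundant indices is at most
$$\sum_{d\le2n^{3/4}}|\mathcal S|\,5^{m_1}(2\lambda_{m_1})^d\big(2^{d-c_1n}\big)^u\le2^{4n-c_1nu/2}.$$
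This is below $1$ for the constant $u=\lceil10/c_1\rceil$.

Let $\operatorname{red}(\mathcal A)$ be the largest number of redundant indices in an affinely independent sequence from $\mathcal S\cap\mathcal A$. We can thus fix a tree with $\operatorname{red}(\mathcal A)<u$ at every node of depth $m_1$.

**Second stage.** Add $u$ more levels. If $\mathcal S\cap\mathcal A$ is affinely independent, use any balanced parity.

Otherwise $\mathcal S\cap\mathcal A$ contains a nonempty set $Q$ of even size that sums to zero. Choose a balanced parity that separates two points of $Q$. Such a parity exists because $\frac12-\frac18>0$. We claim that either child $\mathcal A'$ satisfies $\operatorname{red}(\mathcal A')<\operatorname{red}(\mathcal A)$.

Take a sequence attaining $\operatorname{red}(\mathcal A')$. Extend it to an affine basis of $\mathcal S\cap\mathcal A'$, and then to an affine basis of $\mathcal S\cap\mathcal A$. The set $Q\setminus\mathcal A'$ is nonempty. If all its points were members of this basis, then expressing the points of $Q\cap\mathcal A'$ in the first basis would produce a nontrivial affine relation among basis points.

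So some $f\in Q\setminus\mathcal A'$ is not a member. By $(\ast)$ it yields a redundant index. This index lies beyond the basis of $\mathcal S\cap\mathcal A'$, because $f\notin\mathcal A'$. The claim follows.

By $(\ast)$, a node at which $\mathcal S\cap\mathcal A$ is dependent has $\operatorname{red}(\mathcal A)\ge1$. Hence no such node remains at depth $m=m_1+u$. ∎

### C. Proof of Result 1

Let $\mathcal I$ and $\mathcal S$ be the initial segments of sizes $\lceil(1-n^{-1/3})2^{n-k}\rceil$ and $\lfloor(1+n^{-1/3})2^{n-k}\rfloor$. Alice sends halves of $n$ Bell pairs, and the parties run the tree of Lemma 3.

Put $K=2^{n-k-m}=\Theta(n^{3/4})$. Since $n^{-1/3}K$ grows faster than $\sqrt K$, every leaf satisfies
$$|\mathcal I\cap\mathcal A|\le K\le|\mathcal S\cap\mathcal A| .$$
Select $K$ points of $\mathcal S\cap\mathcal A$, including all of $\mathcal I\cap\mathcal A$. They are affinely independent, so some affine map sends them bijectively onto $\mathbb F_2^{n-k-m}$. The parties measure the corresponding $n-k-m$ parities, which leaves $k$ pairs. Bob corrects the selected pattern that matches the outcome, and Alice teleports her input.

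The code perfectly corrects a set of $2^{n-k}$ patterns lying between $\mathcal I$ and $\mathcal S$. If $k$ is not exceptional, all patterns in $\mathcal S\setminus\mathcal I$ have the same weight. The corrected set then has probability $P(2^{n-k})$ for every $\gamma$, which matches (2).

It remains to count the exceptional $k$. Each arises from a radius $r\in[a_0n,a_1n]$ for which $\log|B_r|$ is within $2n^{-1/3}$ of an integer. Each such radius accounts for at most one $k$.

Fix $t\ge1$. If $r$ and $r+t$ are both such radii, then (5) puts $t\log\frac{n-r}r$ within $o(1)$ of an integer. This happens for only $o(n)$ radii, because $x\mapsto t\log\frac{1-x}x$ is continuous and takes integer values at finitely many points of $[a_0,a_1]$. So for every fixed $t_0$, all but $o(n)$ of these radii are more than $t_0$ apart. Their number is therefore at most $n/t_0+o(n)$, and $t_0$ is arbitrary. ∎

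### D. Arbitrary Dimensions: Proof of Result 2

Parity measurements can only divide the dimension by powers of two. The next lemma distinguishes $K$ candidates at a cost of almost exactly $\log K$ qubits.

**Lemma 4.** *Let $K$ be the order of a Hadamard matrix. Suppose the parties share $k'\ge2K$ pairs with an unknown pattern, and Bob knows a list of at most $K$ candidates. Suppose also that the restrictions of the candidates to the first $2K$ coordinates are affinely independent and known to Alice. Then, using only forward communication, they can transmit a system of dimension*
$$M=2^{k'-K}\lfloor2^K/K\rfloor\ge\frac{2^{k'}}K\big(1-K2^{-K}\big),$$
*without error whenever the pattern is on the list.*

*Proof.* We construct a subspace of $2K$ qubits that the restricted candidates map to mutually orthogonal subspaces. Adding a common vector to the candidates does not affect this property, and a linear change of coordinates is implemented by a unitary. We may therefore assume that they act as distinct operators among $Z_1,\dots,Z_K$.

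Let $H\subset\mathbb F_2^K$ be the set of rows of the Hadamard matrix, written as bit strings. Take $\lfloor2^K/K\rfloor$ copies of $H+y$ for each $y\in\mathbb F_2^K$. Every string occurs in $K\lfloor2^K/K\rfloor\le2^K$ of these sets. Append a different $K$-bit suffix to each of its occurrences. This produces $2^K\lfloor2^K/K\rfloor$ disjoint subsets of $\mathbb F_2^{2K}$.

Let $|c\rangle$ range over the uniform superpositions on these subsets. Disjointness and the orthogonality of the columns give
$$\langle c|Z_iZ_j|c'\rangle=\delta_{cc'}\delta_{ij}\qquad(i,j\le K).$$

Alice encodes her input into the span of the $|c\rangle$, tensored with the other $k'-2K$ qubits. She then teleports all $k'$ qubits. Bob identifies the candidate by a projective measurement, undoes it and decodes. ∎

To prove (3), let $\mathcal S$ consist of the first $\lceil L_\varepsilon\rceil$ patterns, and run the tree of Lemma 3. Choose a Hadamard order $K$ with
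$$\lambda+20\sqrt\lambda\le K\le\lambda+O(\lambda^{0.525}).$$
At every leaf there remain $k'=n-m\ge2K$ pairs and at most $K$ affinely independent candidates. After a linear change of coordinates, their restrictions to the first $2K$ coordinates are also affinely independent.

Lemma 4 therefore corrects every pattern in $\mathcal S$, so $F\ge1-\varepsilon$. The dimension satisfies
$$\log M\ge n-\log|\mathcal S|-\log\frac K\lambda-O(K2^{-K})=D(n;\varepsilon)-O(\lambda^{-0.475}).$$
Since $\frac34\cdot0.475>\frac13$, this and (2) prove (3). The Appendix derives (4). ∎

### E. Proof of Result 3

Choose $R_0<\min\{h(\gamma),1-h(\gamma)\}$, and fix a large $\ell$. Let $\mathcal S$ consist of the first $J=\lceil(1+\xi)L_\varepsilon\rceil$ patterns, where $\xi\in(0,1]$ is chosen below. Choose $m$ so that $\lambda=2^{-m}J$ lies in $(\sqrt\ell/4,\sqrt\ell/2]$. Let $K$ be the least Hadamard order above $\lambda+\lambda^{2/3}$. Then $K=\lambda(1+O(\lambda^{-1/3}))$ and $2K^2\le\ell$.

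Draw independent uniform linear maps $G_1:\mathbb F_2^n\to\mathbb F_2^m$ and $G_2:\mathbb F_2^n\to\mathbb F_2^{2K}$. Except with probability $2^{-\Omega(n)}$, the pair $(G_1,G_2)$ is onto and $\ker G_1$ contains no light vector. We count the complementary event as failure. The protocol has three steps.

1. Alice sends halves of $n$ Bell pairs. By parity measurements and forward communication, Bob learns $G_1e$. The coordinates are chosen so that the first $2K$ remaining pairs carry $G_2e$.
2. Bob lists the patterns with the observed value of $G_1$, in the fixed order. He keeps the longest initial part, of length at most $K$, whose $G_2$-values are affinely independent. He sends these values to Alice, repeating the last one to fill $2K^2$ bits.
3. The parties apply Lemma 4.

Let $e$ be the pattern in position $j\le J$. Let $Y$ be the number of earlier patterns with the same value of $G_1$. It is a sum of pairwise independent indicators, so its mean and variance are at most $x=\lambda j/J$. The pattern $e$ can be missing from Bob's list in only three ways.

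- *We have $Y\ge K$.* By Chebyshev's inequality, this has probability at most $x\lambda^{-4/3}$.
- *We have $Y<K$, and these $Y+1$ patterns are affinely dependent.* By $(\ast)$, they contain a sequence that starts at $e$ and has a redundant index. Outside the event already counted as failure, this sequence is admissible. By (16), the probability is at most $\sum_{d<K}(4\lambda)^d2^{-c_1n}=2^{-\Omega(n)}$.
- *We have $1\le Y<K$, and the patterns are independent but their $G_2$-values are not.* This has probability at most $\Pr[Y\ge1]\,2^K2^{-2K}\le x2^{-K}$.

So $e$ goes uncorrected with probability at most $2\lambda^{-1/3}j/J+2^{-\Omega(n)}$.

Let $p_j$ be the probability of the $j$th pattern. Binomial point probabilities are $O(n^{-1/2})$ and $|B_r|=O(|S_r|)$, so $jp_j\le C_1/\sqrt n$ for all $j\le J$. The $J$th pattern has weight $n\gamma+O(\sqrt n)$, so the local limit theorem gives $L_\varepsilon p_J\ge c_2/\sqrt n$. The positive constants $C_1$ and $c_2$ depend only on $\gamma$ and $\varepsilon$.

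The fidelity, averaged over $G_1$ and $G_2$, is therefore at least
$$P(J)-\frac{2C_1\lambda^{-1/3}}{\sqrt n}-2^{-\Omega(n)}\ \ge\ 1-\varepsilon+\frac{c_2\xi-2C_1\lambda^{-1/3}}{\sqrt n}-2^{-\Omega(n)}.$$
Take $\xi$ to be a sufficiently large constant times $\ell^{-1/6}$. For large $n$, some fixed pair $(G_1,G_2)$ then gives $F\ge1-\varepsilon$. The dimension satisfies
$$\log M\ge n-\log J-\log\frac K\lambda-O(K2^{-K})=D(n;\varepsilon)-O(\ell^{-1/6}).\qquad∎$$

## VI. Conclusion

For the qubit dephasing channel with classical post-processing, at rates bounded away from $0$ and $1$, the outer bound of [1] cannot be improved by any positive constant. For large $n$ and most numbers of logical qubits it cannot be improved at all. Without feedback it can be improved by a constant, and by (1) no larger improvement is possible at fixed error.

Two questions remain open. The first is the value of the constant term without feedback. The second is whether every fixed number $\ell\ge1$ of feedback bits leaves a positive gap; Results 3 and 4 treat only $\ell\to\infty$ and $\ell=0$. Our codes are also not computationally efficient, and it would be useful to know how closely efficient two-way protocols can approach (4).

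## Appendix: Expansion of the Sphere-Packing Bound

Fix $\gamma$ and $\varepsilon$, and put $\sigma^2=n\gamma(1-\gamma)$. Let $U$ be uniform on $[0,1]$ and independent of $e$. Define $\tau$ by $\Pr[|e|+U\le\tau]=1-\varepsilon$, and write $\tau=r+\theta$ with $r=\lfloor\tau\rfloor$. Then
$$L_\varepsilon=|B_{r-1}|+\theta|S_r| .$$

The Edgeworth expansion for lattice variables [17, Sec. XVI.4] states that, uniformly in $x$,
$$\Pr\big[|e|+U-\tfrac12\le n\gamma+\sigma x\big]=\Phi(x)+\frac{1-2\gamma}{6\sigma}(1-x^2)\Phi'(x)+o(n^{-1/2}).$$
Inverting it gives $\tau=\tau_n+o(1)$. By (5) and the local limit theorem,
$$L_\varepsilon=(1+o(1))\,|S_r|\,\frac{1+(\kappa-1)\theta}{\kappa-1},\qquad|S_r|=(1+o(1))\,2^{nh(\gamma)}\,\kappa^{\,r-n\gamma}\,\frac{\Phi'(z)}\sigma .$$

Substitute $r=\tau-\theta$, and use $\sigma\log\kappa=\sqrt{n\,v(\gamma)}$ and $(\kappa-1)\sqrt{\gamma(1-\gamma)/\kappa}=1-2\gamma$. This shows that $D(n;\varepsilon)$ equals the right-hand side of (4), with $\theta$ in place of $\theta_n$.

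The function $\theta\mapsto\log\big(\kappa^\theta/(1+(\kappa-1)\theta)\big)$ vanishes at $0$ and at $1$, so its periodic extension is uniformly continuous. Replacing $\theta$ by $\theta_n$ therefore changes the expression by $o(1)$.
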